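\documentclass[10pt,conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsfonts}

\def\D{\mathcal{D}}
\def\T{\mathbb{T}}
\def\AD{\mathcal{A}(\mathcal{D})}
\def\Aa{\mathcal{A}_{\alpha}(\mathcal{D})}
\def\CT{\mathcal{C}(\mathbb{T})}
\def\Ca{\mathcal{C}_{\alpha}(\mathbb{T})}
\def\Hinf{\mathcal{H}^{\infty}(\mathcal{D})}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}[theorem]{\bfseries Lemma}
\newtheorem{corollary}[theorem]{\bfseries Corollary}

\begin{document}

\title{The Wiener Filter for Positive H\"older Spectra -- Stability, Smoothness and FIR Approximation from One Kernel Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boche and Pohl showed that the causal Wiener filter inherits H\"older continuity of order $0<\alpha<1$ from the spectral densities, provided the input spectrum is strictly positive. The filter is then stable, and finite impulse response (FIR) filters of degree $N$ approximate it with error $O(N^{-\alpha})$. We give a short, self-contained proof. It consists of one estimate for a frequency-shifted Fej\'er kernel and two identities between filter coefficients, and it yields the smoothness and the approximation rate together. The same kernel gives the converse for the whitening filter of a bounded spectrum. A separate elementary construction recovers the counterexamples for spectra which are merely continuous.
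\end{abstract}

\section{Introduction}

The causal Wiener filter is computed from a power spectrum $\Phi$ and a cross spectrum $\Psi$ in two steps, whitening and estimation \cite{BodeShannon}. Each step discards the negative-time half of a Fourier series. This operation is unbounded in the supremum norm, so the stability of the result is not automatic. For $0<\alpha<1$, Boche and Pohl \cite{BochePohl} established the following.
\begin{itemize}
\item[(A)] If $\Phi$ and $\Psi$ are H\"older continuous of order $\alpha$ and $\Phi>0$, then the spectral factor and the whitening, estimation and Wiener filters are H\"older continuous of order $\alpha$ in the closed unit disk.
\item[(B)] In this case the three filters have FIR approximations of degree $N$ with error $O(N^{-\alpha})$.
\item[(C)] If the whitening filter of a bounded $\Phi$ has such approximations, then $\Phi$ is H\"older continuous of order $\alpha$.
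\item[(D)] For continuous spectra, the spectral factor may have no radial limits on a prescribed null set, and the Wiener filter may be unstable.
\end{itemize}
Their argument quotes Privalov's theorem on conjugate functions \cite{Privalov}, the direct and inverse theorems of polynomial approximation \cite{Zygmund}, and a divergence theorem from \cite{Boche}.

Privalov's theorem is often proved by splitting a principal value integral into near and far parts (see \cite[chapter~3]{Zygmund} and, recently, \cite{DuarteGraxinha}). The shortest route to (A) known to us instead bounds the derivative of the Cauchy integral by $C(1-|z|)^{\alpha-1}$ and integrates this bound along paths in the disk, following Hardy and Littlewood (see \cite[chapter~5]{Duren} and, recently, \cite{Volkov}). That route is short, but it stops at (A). A second kernel estimate is then needed for (B), and Bernstein's inequality and inverse theorem for (C).

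In this paper (A), (B) and (C) rest on a single estimate, namely the one which (B) needs anyway. We observe that one band-pass filter produces both the increments and the derivatives of the causal Fej\'er means, see \eqref{equ:Increment} and \eqref{equ:Derivative}. The increments give the approximation rate, and the derivatives then give the smoothness in one line. No singular integral or Cauchy kernel is estimated, and none of the theorems named above is used. We assume only the maximum principle and the basic properties of the Fej\'er and Poisson kernels.

The ingredients are classical, and our contribution is their arrangement. The closest earlier argument is the description of H\"older spaces by dyadic blocks with triangular multipliers, from which Privalov's theorem also follows \cite[appendix~2]{Peller}. Our two identities take the place of that description. The shifted Fej\'er kernel goes back to F.~Riesz's proof of Bernstein's inequality \cite{Riesz}, see also \cite[section~4.1]{QueffelecZarouf}. The moment estimate for the Fej\'er kernel is Bernstein's \cite{Bernstein}, and the relations between Fej\'er means, conjugate series and derivatives were studied in \cite{Zygmund45,Zamansky}. For (D) we adapt the idea of Kahane and Katznelson \cite{KahaneKatznelson} to take logarithms of functions with positive real part.

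\section{Notations \& Problem Statement}
\label{sec:Problem}

\subsection{Spaces of transfer functions}

Let $\D$ be the open unit disk and $\T$ the unit circle. Spectra are regarded as functions of $z=e^{i\omega}\in\T$. The Fourier coefficients of an integrable $f$ are written $f_k$, and its \emph{positive-time part} is
\begin{equation*}
  f^{+}(z)=\sum_{k\ge0}f_kz^k ,\qquad z\in\D .
\end{equation*}
A causal filter is \emph{stable} in the energy norm if its transfer function lies in the space $\Hinf$ of bounded analytic functions, with supremum norm $\|\cdot\|_\infty$. FIR filters correspond to polynomials in $z$. The \emph{disk algebra} $\AD$ consists of the analytic functions which extend continuously to $\overline{\D}$. Every $G\in\AD$ satisfies $G^{+}=G$ and attains its maximum modulus on $\T$.

Throughout, $0<\alpha<1$. We write $\CT$ for the continuous functions on $\T$ and $\Ca$ for those with
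\begin{equation*}
  [f]_\alpha:=\sup_{z\ne w}\frac{|f(z)-f(w)|}{|z-w|^{\alpha}}<\infty .
\end{equation*}
The functions in $\AD$ which satisfy this condition on all of $\overline{\D}$ form the space $\Aa$. The H\"older condition is preserved by products, and by composition with a map which is Lipschitz on the range of the function.

\subsection{Wiener filtering}

Let $\Phi\ge0$ be a spectral density. We always assume that $\log\Phi$ is integrable, and we put
\begin{equation}
\label{equ:g}
\begin{split}
  g(z)&=\frac{1}{2\pi}\int_{-\pi}^{\pi}\log\Phi(e^{it})\,\frac{e^{it}+z}{e^{it}-z}\,dt\\
      &=2(\log\Phi)^{+}(z)-(\log\Phi)_0 .
\end{split}
\end{equation}
Then $\re g$ is the Poisson integral of $\log\Phi$. Hence it obeys every constant upper or lower bound of $\log\Phi$, and $\re g(r\,\cdot)\to\log\Phi$ in $L^1(\T)$ as $r\to1$. The convergence is uniform if $\log\Phi$ is continuous.

The \emph{outer function} and the \emph{spectral factors} of $\Phi$ are
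\begin{equation*}
  F_{+}=e^{g},\qquad \Phi_{+}=e^{g/2},\qquad
  \Phi_{-}(z)=\overline{\Phi_{+}(1/\bar z)} .
\end{equation*}
The \emph{whitening}, \emph{estimation} and \emph{Wiener filters} are
\begin{equation}
\label{equ:Filters}
  H_W=e^{-g/2},\quad H_E=\left[\Psi/\Phi_{-}\right]^{+},\quad H=H_WH_E .
\end{equation}
Apart from pointwise operations, these formulas contain only the map $f\mapsto f^{+}$. We therefore study this map first.

\section{Properties of the Positive-Time Part}
\label{sec:Plus}

\subsection{Smooth functions}

For $N\ge1$ let $\lambda_N(k)=\max\{1-|k|/N,\,0\}$. The \emph{causal Fej\'er mean} of $f$ is the FIR filter
\begin{equation*}
  S_Nf(z)=\sum_{k=0}^{N-1}\lambda_N(k)f_kz^k .
\end{equation*}

\begin{theorem}
\label{theo:Plus}
Let $f\in\Ca$ with $0<\alpha<1$, and put $M=\pi[f]_\alpha/(1-\alpha)$. Then $f^{+}\in\Aa$, and for all $N\ge1$ and $z,w\in\overline{\D}$,
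\begin{align}
  \|f^{+}-S_Nf\|_\infty&\le\frac{M}{\alpha}\,N^{-\alpha},\label{equ:Rate}\\
  |f^{+}(z)-f^{+}(w)|&\le\frac{4M}{\alpha}\,|z-w|^{\alpha}.\label{equ:Hoelder}
\end{align}
\end{theorem}

This contains \cite[Theorem~6]{BochePohl} and Privalov's theorem. The constant in \eqref{equ:Hoelder} has the order $1/(\alpha(1-\alpha))$ known for the norm of the Hilbert transform \cite[part~IV]{MerkerPorten}.

The proof uses the Fej\'er kernel
\begin{equation*}
  K_N(t)=\sum_{k}\lambda_N(k)e^{ikt}=\frac{\sin^2(Nt/2)}{N\sin^2(t/2)} .
\end{equation*}
It defines a low-pass filter and, after a frequency shift, a band-pass filter. For $z\in\T$ these are
\begin{align}
  \sigma_Nf(z)&=\frac{1}{2\pi}\int_{-\pi}^{\pi}f(ze^{-it})\,K_N(t)\,dt ,\nonumber\\
  B_Nf(z)&=\frac{1}{2\pi}\int_{-\pi}^{\pi}f(ze^{-it})\,e^{iNt}K_N(t)\,dt .\label{equ:Band}
\end{align}
They multiply $f_k$ by $\lambda_N(k)$ and by $\lambda_N(k-N)$, respectively. Neither increases the supremum norm, because $K_N$ is nonnegative with mean one. The two identities on which everything rests are
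\begin{align}
  S_{2N}f-S_Nf&=\tfrac12\,B_Nf ,\label{equ:Increment}\\
  z\,(S_Nf)'&=N\,\sigma_NB_Nf .\label{equ:Derivative}
\end{align}
To check them, compare the factors in front of $f_kz^k$. For $0\le k\le N$ we have $\lambda_N(k-N)=k/N$, and the identities read
\begin{equation*}
  \left(1-\tfrac{k}{2N}\right)-\left(1-\tfrac kN\right)=\tfrac{k}{2N},
  \qquad k\lambda_N(k)=N\lambda_N(k)\tfrac kN .
\end{equation*}
For $N\le k\le2N$ they read $1-\frac{k}{2N}=\frac12(2-\frac kN)$ and $0=0$. For all other $k$ every term vanishes.

\begin{lemma}
\label{lem:Band}
Let $f\in\CT$, and let $M$ be any constant with $\|B_Nf\|_\infty\le MN^{-\alpha}$ for all $N\ge1$. Then $f^{+}\in\Aa$, and \eqref{equ:Rate} and \eqref{equ:Hoelder} hold with this $M$.
\end{lemma}

\begin{IEEEproof}
By \eqref{equ:Increment}, the norms of the successive differences of the polynomials $S_Nf,S_{2N}f,S_{4N}f,\dots$ add up to at most
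\begin{equation*}
  \frac M2\sum_{j\ge0}(2^jN)^{-\alpha}
  =\frac{MN^{-\alpha}}{2(1-2^{-\alpha})}\le\frac M\alpha\,N^{-\alpha}.
\end{equation*}
So these polynomials converge uniformly on $\overline{\D}$. In $\D$ their limit is $f^{+}$, by dominated convergence in the power series. Thus $f^{+}\in\AD$ and \eqref{equ:Rate} holds.

By \eqref{equ:Derivative}, $|(S_Nf)'|\le MN^{1-\alpha}$ on $\T$ and hence on $\overline{\D}$. Given $d=|z-w|\in(0,2]$, take $N=\lceil1/d\rceil$. Then $1\le Nd\le2$, and
\begin{equation*}
  |f^{+}(z)-f^{+}(w)|\le\frac{2M}{\alpha}N^{-\alpha}+MN^{1-\alpha}d
  \le\frac{4M}{\alpha}\,d^{\alpha},
\end{equation*}
which is \eqref{equ:Hoelder}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{theo:Plus}]
The kernel $e^{iNt}K_N(t)$ has mean $\lambda_N(-N)=0$. In \eqref{equ:Band} we may therefore replace $f(ze^{-it})$ by $f(ze^{-it})-f(z)$. Using $|\sin(t/2)|\ge|t|/\pi$ and substituting $s=Nt$, we get
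\begin{align*}
  \|B_Nf\|_\infty&\le\frac{[f]_\alpha}{2\pi}\int_{-\pi}^{\pi}|t|^{\alpha}K_N(t)\,dt\\
  &\le\pi[f]_\alpha N^{-\alpha}\int_0^\infty s^{\alpha-2}\sin^2(s/2)\,ds .
\end{align*}
Since $\sin^2(s/2)\le\min\{s^2/4,1\}$, the last integral is at most $2^\alpha/(1-\alpha^2)\le1/(1-\alpha)$. Now apply Lemma~\ref{lem:Band}.
\end{IEEEproof}

\subsection{Continuous functions}

All counterexamples will come from the next statement. It is the result of \cite{Boche} which is quoted in \cite[Lemma~5]{BochePohl}, here with unrestricted instead of radial approach. It also contains \cite[Theorem~7]{BochePohl}.

\begin{theorem}
\label{theo:Null}
For every set $E\subset\T$ of Lebesgue measure zero there is a real $h\in\CT$ such that, for each $\zeta\in E$,
\begin{equation*}
  \im h^{+}(z)\to-\infty\qquad\text{as } z\to\zeta,\ z\in\D .
\end{equation*}
\end{theorem}

\begin{IEEEproof}
For each $m\ge1$ cover $E$ by countably many arcs of total length less than $2^{-m}$, and list all these arcs. Let $\zeta_j$ be their midpoints and $r_j>0$ their lengths. Then $\sum r_j<\infty$, and every point of $E$ lies in infinitely many of the disks $U_j=\{z:|z-\zeta_j|<r_j\}$. Choose $j_1<j_2<\dots$ with $\sum_{j\ge j_n}r_j\le e^{-4^n}$, and put
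\begin{equation*}
  Q_n=1+e^{4^n}\!\!\!\sum_{j_n\le j<j_{n+1}}\frac{1}{1+u_j},\qquad
  u_j(z)=\frac{1-\bar\zeta_jz}{r_j}.
\end{equation*}
On $\overline{\D}$ we have $\re u_j\ge0$, so every summand has positive real part and $\re Q_n\ge1$. Moreover $1\le Q_n(0)\le2$. On $U_j$ we have $|u_j|<1$, so the $j$-th summand has real part at least $1/2$. Hence
\begin{equation}
\label{equ:Large}
  |Q_n|\ge\tfrac12e^{4^n}\quad\text{on } U_j\cap\D,\quad j_n\le j<j_{n+1}.
\end{equation}

The principal logarithms $L_n=\log Q_n$ belong to $\AD$ and satisfy $|\im L_n|\le\pi/2$. Therefore
\begin{equation*}
  h=\sum_{n\ge1}2^{-n}\im L_n
\end{equation*}
converges uniformly on $\T$ to a real continuous function. As $L_n(0)$ is real, $(\im L_n)^{+}=(L_n-L_n(0))/(2i)$. The bound $|f^{+}(z)|\le\|f\|_\infty/(1-|z|)$ allows us to take positive-time parts term by term, which gives
\begin{equation*}
  -2\im h^{+}(z)=\sum_{n\ge1}2^{-n}\bigl(\log|Q_n(z)|-\log Q_n(0)\bigr).
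\end{equation*}
Here $\log|Q_n|\ge0$ and $\log Q_n(0)\le\log2$ for all $n$. On each set in \eqref{equ:Large} the sum is thus at least $2^n-2\log2$. Every $\zeta\in E$ has such a neighborhood $U_j$ for arbitrarily large $n$, and the claim follows.
\end{IEEEproof}

\section{Properties of the Whitening Filter}
\label{sec:Whitening}

By \eqref{equ:g}, both results of Section~\ref{sec:Plus} pass to the spectral factorization through the exponential function.

\subsection{Smooth spectral densities}

We begin with \cite[Theorem~1 and Corollary~2]{BochePohl}.

\begin{theorem}
\label{theo:Whitening}
Let $0<\alpha<1$ and $\Phi\in\Ca$ with $\Phi\ge\delta>0$. Then $F_{+}$, $\Phi_{+}$, $\Phi_{-}(1/z)$ and $H_W$ lie in $\Aa$, and $\Phi=\Phi_{+}\Phi_{-}$ on $\T$. For $z\in\overline{\D}$,
\begin{equation*}
  |F_{+}(z)|\ge\delta,\quad|\Phi_{+}(z)|\ge\sqrt\delta,\quad|\Phi_{-}(1/z)|\ge\sqrt\delta .
\end{equation*}
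\end{theorem}

\begin{IEEEproof}
The logarithm is Lipschitz on $[\delta,\infty)$, so $\log\Phi\in\Ca$. Theorem~\ref{theo:Plus} and \eqref{equ:g} give $g\in\Aa$. The exponential is Lipschitz on bounded sets, so $e^{cg}\in\Aa$ for $c=1,\frac12,-\frac12$. The same then holds for $\Phi_{-}(1/z)=\overline{\Phi_{+}(\bar z)}$. The remaining claims follow from $\re g=\log\Phi$ on $\T$ and $\re g\ge\log\delta$ on $\overline{\D}$.
\end{IEEEproof}

\subsection{Continuous spectral densities}

If $\Phi$ is only continuous and strictly positive, $\re g$ is still bounded and $H_W$ is still stable. Its phase, however, need not converge at the boundary \cite[Theorem~3 and Corollary~4]{BochePohl}.

\begin{theorem}
\label{theo:WhiteningCont}
For every nonempty null set $E\subset\T$ there is a strictly positive $\Phi\in\CT$ such that none of $F_{+}$, $\Phi_{+}$, $H_W$ has a radial limit at any point of $E$. This $\Phi$ has no factorization $\Phi=a\bar b$ on $\T$ in which $a,b\in\AD$ are free of zeros in $\D$.
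\end{theorem}

\begin{IEEEproof}
Take $\Phi=e^{h}$ with $h$ from Theorem~\ref{theo:Null}. Let $\zeta\in E$, and let $c\ne0$ be real. As $r\to1$, the modulus of $e^{cg(r\zeta)}$ tends to $\Phi(\zeta)^c>0$. Its phase $2c\im h^{+}(r\zeta)$ is continuous in $r$ and tends to $+\infty$ or $-\infty$. Hence both $\Phi(\zeta)^c$ and $-\Phi(\zeta)^c$ are limit points, and the first claim follows.

Suppose that $\Phi=a\bar b$ as stated. Since $\Phi>0$, neither factor vanishes on $\T$. The function $a/b\in\AD$ equals $\Phi/|b|^2>0$ on $\T$, so it is a constant $\kappa>0$. Thus the harmonic function $\log(|a|^2/\kappa)$ has boundary values $\log\Phi$ and equals $\re g$. Then $F_{+}/a^2$ has constant modulus and is constant. This gives $F_{+}\in\AD$, contrary to the first claim.
\end{IEEEproof}

\section{Properties of the Estimation and Wiener Filter}
\label{sec:Wiener}

It remains to form the cascade \eqref{equ:Filters}. The following two corollaries complete (A) and (D), cf.\ \cite[Corollaries~8 and~9]{BochePohl}.

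\begin{corollary}
\label{cor:Wiener}
Let $0<\alpha<1$ and $\Phi,\Psi\in\Ca$ with $\Phi>0$. Then $H_E$ and $H$ lie in $\Aa$. In particular, both filters are stable.
\end{corollary}

\begin{IEEEproof}
On $\T$ we have $\Psi/\Phi_{-}=\Psi\,\overline{H_W}$, which lies in $\Ca$ by Theorem~\ref{theo:Whitening}. Theorem~\ref{theo:Plus} gives $H_E\in\Aa$, and so $H=H_WH_E\in\Aa$.
\end{IEEEproof}

In \cite{BochePohl} the condition $\Phi>0$ is carried over from the sections on the two filters. It cannot be dropped: $\Phi=|1-z|^2$ and $\Psi=1-\bar z$ give $H=1/(1-z)$.

\begin{corollary}
There are $\Phi,\Psi\in\CT$ with $\Phi>0$ for which neither $H_E$ nor $H$ lies in $\Hinf$.
\end{corollary}

\begin{IEEEproof}
Take $\Phi\equiv1$ and $\Psi=h$, with $h$ from Theorem~\ref{theo:Null} for a nonempty $E$. Then $H=H_E=h^{+}$ is unbounded.
\end{IEEEproof}

\section{FIR Approximation}
\label{sec:FIR}

The approximation rate was already obtained on the way to the smoothness. It carries over to the de~la~Vall\'ee-Poussin means $V_N=2S_{2N}-S_N$, of degree at most $2N-1$, which are used in \cite[Theorem~12]{BochePohl}.

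\begin{theorem}
\label{theo:FIR}
Under the assumptions of Corollary~\ref{cor:Wiener}, let $G$ be one of $H_W$, $H_E$, $H$, and put $C=\pi[G]_\alpha/(\alpha(1-\alpha))$. Then, for all $N\ge1$,
\begin{equation*}
  \|G-S_NG\|_\infty\le CN^{-\alpha},\quad\|G-V_NG\|_\infty\le3CN^{-\alpha}.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
Since $G=G^{+}\in\Aa$, the first bound is \eqref{equ:Rate}. The second follows from $G-V_NG=2(G-S_{2N}G)-(G-S_NG)$.
\end{IEEEproof}

The converse \cite[Theorem~13]{BochePohl} is a second application of Lemma~\ref{lem:Band}.

\begin{theorem}
\label{theo:Converse}
Let $0<\alpha<1$, and let $\Phi\ge0$ be bounded with $\log\Phi$ integrable. Assume that for every $n\ge1$ there is a polynomial $p_n$ of degree at most $n$ with
\begin{equation*}
  \|H_W-p_n\|_\infty\le Cn^{-\alpha},
\end{equation*}
where $C$ does not depend on $n$. Then $H_W\in\Aa$, and $\Phi$ agrees almost everywhere with a function in $\Ca$. In particular, if $\Phi$ is continuous then $\Phi\in\Ca$.
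\end{theorem}

\begin{IEEEproof}
As a uniform limit of polynomials, $H_W$ lies in $\AD$. For $N\ge2$ let $n=\lfloor N/2\rfloor$, so that $N/3\le n\le N/2$. The multipliers of $B_N$ and $B_n$ show that $NB_Np_n=zp_n'=nB_np_n$. So the operator $B_N-\frac nNB_n$, whose norm is at most $3/2$, annihilates $p_n$. It follows that
\begin{equation*}
  \|B_NH_W\|_\infty\le\tfrac nN\|B_nH_W\|_\infty+\tfrac32Cn^{-\alpha}.
\end{equation*}
For $m_N=N^\alpha\|B_NH_W\|_\infty$ this gives $m_N\le2^{\alpha-1}m_n+5C$. By induction,
\begin{equation*}
  m_N\le\max\{m_1,\,5C/(1-2^{\alpha-1})\}\qquad\text{for all }N,
\end{equation*}
and Lemma~\ref{lem:Band} yields $H_W\in\Aa$.

Finally, $|H_W|^{-2}=e^{\re g}\le\|\Phi\|_\infty$ in $\D$. Thus $H_W$ is bounded away from zero on $\overline{\D}$, and $|H_W|^{-2}\in\Ca$. Since $\re g(r\,\cdot)\to\log\Phi$ in $L^1(\T)$, this function equals $\Phi$ almost everywhere.
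\end{IEEEproof}

The statement of \cite[Theorem~13]{BochePohl} does not mention boundedness, which is automatic for the continuous densities studied there. Some such condition is needed. For $\alpha<1/2$ the density $\Phi=|1-z|^{-2\alpha}$ is integrable and unbounded, although $H_W=(1-z)^{\alpha}$ lies in $\Aa$ and has the required approximations by \eqref{equ:Rate}.

As noted in \cite{BochePohl}, FIR approximation can fail completely for a continuous spectrum. Take $E$ countable and dense in Theorem~\ref{theo:WhiteningCont}. At each $\zeta\in E$ both $\pm\Phi(\zeta)$ are radial limit points of $F_{+}$. Hence every $a\in\AD$ satisfies
\begin{equation*}
  \|F_{+}-a\|_\infty\ge\sup_{\zeta\in E}\Phi(\zeta)=\|F_{+}\|_\infty ,
\end{equation*}
and no FIR filter is closer to $F_{+}$ than the zero filter.

\section{Conclusions}

For H\"older spectra of order $0<\alpha<1$ with $\Phi>0$, the stability, the smoothness and the FIR approximation rate of the Wiener filter all follow from the bound $\|B_Nf\|_\infty=O(N^{-\alpha})$ for one band-pass filter. H\"older continuity implies this bound by a moment estimate for the Fej\'er kernel. FIR approximability at the rate $N^{-\alpha}$ implies it by a short recursion, which gives the converse for bounded $\Phi$. For continuous spectra, one explicit series supplies the counterexamples for all three filters.

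\end{document}
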